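# The optimal margin of error for bounds on the probability an individual benefits from treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability an individual benefits from treatment (PIBT) can only be bounded, and the bounds have to be estimated. Ruiz and Padilla (2022) gave a finite-sample margin of error for the estimated Makarov bounds that holds for all thresholds of benefit at once. We determine the asymptotically smallest such margin, for every known propensity score and every confidence level. It is a quantile of an explicit functional of two Brownian bridges, and it depends on the design only through the mean inverse propensities. We construct margins that are valid at every sample size and attain this constant, and we prove that no estimator has a smaller one. For randomized experiments we also give a data-driven margin that is valid in finite samples and locally asymptotically minimax at every pair of continuous, strictly increasing outcome distribution functions.

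## 1 Introduction

### 1.1 Motivation

A positive average effect does not say how many people a treatment helps. Let $W_i\in\{0,1\}$ be the treatment of individual $i$, let $Y_i(0),Y_i(1)$ be the potential outcomes, and let $X_i$ be a pre-treatment covariate. A fixed map $\ell$ assigns covariate values to sub-groups $1,\dots,L$.

**Definition 1.1 (PIBT).** For a threshold $\delta$, the probability of benefit in sub-group $l$ is
$$\theta_l(\delta):=\mathrm{pr}\{Y_i(1)-Y_i(0)>\delta\mid \ell(X_i)=l\}.$$

The marginal distributions of the potential outcomes give only bounds $\theta_l^L\le\theta_l\le\theta_l^U$ (Makarov, 1982; Fan and Park, 2010). We measure the error of estimated bounds by
$$\mathcal E_l:=\sup_\delta\big\{|\hat\theta^L_l(\delta)-\theta^L_l(\delta)|\vee|\hat\theta^U_l(\delta)-\theta^U_l(\delta)|\big\}.$$
If $\mathcal E_l\le\varepsilon$, then $[\hat\theta_l^L-\varepsilon,\hat\theta_l^U+\varepsilon]$ contains PIBT at every threshold.

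Suppose sub-group $l$ has $n_l$ units, of which $n_{wl}$ are in arm $w$. The main result of Ruiz and Padilla (2022, Proposition 2.2) bounds $\mathcal E_l$, with confidence $1-\alpha$, by
$$\{\log(4/\alpha)/2\}^{1/2}\big(n_{0l}^{-1/2}+n_{1l}^{-1/2}\big)\tag{1}$$
in a randomized experiment. For a known propensity score with values in $[\underline e,\bar e]$, their margin is
$$2n_l^{-1/2}\big\{2\log^{1/2}(n_l+1)+\log^{1/2}(2/\alpha)\big\}\big\{\underline e^{-1}+(1-\bar e)^{-1}\big\}.\tag{2}$$
(Their displayed constant carries a further factor $n_l^{-1/2}$; formula (2) is the version derived in their proof.) Their simulations show coverage of at least 99.8% at a nominal 90%. This paper asks how far (1) and (2) can be reduced.

### 1.2 Overview of our contributions

Write $e_1=e$ for the propensity score and $e_0=1-e$. Let $B_0,B_1$ be independent standard Brownian bridges. The answer is given by
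$$\sigma_{wl}^2:=\mathbb E\{1/e_w(X_i)\mid\ell(X_i)=l\},\qquad T(s_0,s_1):=\sup_{0\le u,v\le1}|s_0B_0(u)-s_1B_1(v)|.$$
To first order, the best margin is $n_l^{-1/2}$ times the $(1-\alpha)$-quantile of $T(\sigma_{0l},\sigma_{1l})$.

- Proposition 2.1 gives finite-sample margins that attain this constant. In an experiment the margin is smaller than (1) at every sample size. In the general case its leading term has no factor $\log^{1/2}n_l$, and the largest inverse propensity is replaced by the square root of the mean inverse propensity.
- Proposition 2.2 proves the matching lower bound over all estimators, jointly over sub-groups. It also shows that a root-$n$ margin exists exactly when $\sigma_{0l}$ and $\sigma_{1l}$ are finite, so strict overlap is not needed.
- Proposition 3.1 goes below the worst case in experiments. Its margin adapts to the outcome distributions, remains valid in finite samples, and has the optimal local constant.

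All proofs are in Appendix A.

#### 1.2.1 Existing work: inference on the Makarov bounds and on weighted distribution functions

Fava (2024) combines the margin (1) with covariate adjustment and sample splitting. Du and Li (2026) give design-based bands for the realized effects in a finite population, which is a different target. Their notion of sharpness concerns convergence of the bands to the identified bounds. Asymptotically valid uniform bands are given by Firpo et al. (2023) and Imai and Okamoto (2026).

The bounds are not differentiable functionals, so the usual efficiency theory does not apply directly (Hirano and Porter, 2012). Song (2014) and Fang (2014) study local minimax estimation for particular classes of such functionals or estimators. To our knowledge, the minimax distribution of $\mathcal E_l$ has not been determined before.

For general propensity scores, the sharpest fully explicit margin we know follows from Theorem 5.1 of Huang et al. (2021). If $1/e_w\le M$, that theorem bounds the uniform error of the clipped weighted distribution function in arm $w$, with confidence $1-\beta$, by
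$$2\{2\sigma_{wl}^2\log(4/\beta)/n_l\}^{1/2}+4M\log(4/\beta)/n_l.\tag{3}$$
This already has the right rate, but in the example of Section 2.4 its constant is 5.7 times the optimal one. Pournaderi (2026) gives a bound at the variance scale with an unspecified constant. That paper also gives an efficient control-variate correction, and shows that the self-normalized estimator needs a finite second moment of the weights.

We borrow several ideas. Gazin (2024) and Pournaderi (2026) write the limit of a self-normalized weighted distribution function as a time-changed bridge plus a further Gaussian term. Our estimator is a calibration, or control-variate, estimator (Deville and Särndal, 1992; Hesterberg, 1995) chosen to leave only the bridge. We analyze it by Poissonization and the embedding of Skorokhod (1965). Austern and Mackey (2022) obtained finite-sample bounds of asymptotically optimal size for a mean. Section 3 uses a preliminary confidence set, as in Berger and Boos (1994), to estimate a contact set, as in Linton et al. (2010) and Firpo et al. (2023).

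### 1.3 Assumptions

**Assumption 1.2 (Sampling and consistency).** The vectors $(X_i,W_i,Y_i(0),Y_i(1))$, $i=1,\dots,n$, are independent and identically distributed. We observe $X_i$, $W_i$ and $Y_i=Y_i(W_i)$. Each $p_l:=\mathrm{pr}\{\ell(X_i)=l\}$ is positive.

**Assumption 1.3 (Ignorability).** We have $\{Y_i(0),Y_i(1)\}\perp W_i\mid X_i$. The function $e(x)=\mathrm{pr}(W_i=1\mid X_i=x)$ is known and takes values in $(0,1)$.

The *design* is the law of $(X_i,W_i)$. The *outcome law* $P$ is the conditional law of the potential outcomes given $X_i$, and it is unrestricted.

## 2 PIBT bounds in sub-groups

### 2.1 Overview

For $s=(s_0,s_1)$, put $K(t;s):=\mathrm{pr}\{T(s)\le t\}$, and let $q_\beta(s)$ solve $K(t;s)=1-\beta$. Write $\sigma_l=(\sigma_{0l},\sigma_{1l})$.

There is a nearly exact formula for this quantile. With $|s|=(s_0^2+s_1^2)^{1/2}$, $c_w=s_w/|s|$ and $z=2t/|s|$, define
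$$\Psi(t;s):=\sum_{w=0,1}c_w^2e^{-z^2/(2c_w^2)}+\sqrt{2\pi}\,c_0c_1ze^{-z^2/2}\Big\{\Phi\Big(\frac{zc_0}{c_1}\Big)+\Phi\Big(\frac{zc_1}{c_0}\Big)-1\Big\},$$
where $\Phi$ is the standard normal distribution function. Let $\bar q_\beta(s)$ solve $2\Psi(t;s)=\beta$. Lemma A.1 gives
$$q_\beta(s)\le\bar q_\beta(s)\le q_{\beta-\beta^2/4}(s).$$

### 2.2 The target bounds and their estimators

For a pair of bounded functions $F=(F_0,F_1)$, put $D_F(a,b):=F_0(a)-F_1(b)$ and
$$\theta_F^L(\delta):=\sup_{b-a=\delta}D_F(a,b),\qquad\theta_F^U(\delta):=1+\inf_{b-a=\delta}D_F(a,b).\tag{4}$$
The Makarov bounds in sub-group $l$ are given by (4), with $F_w$ the distribution function of $Y_i(w)$ in that sub-group. We plug an estimate of $F$ into (4) and attach a margin $\varepsilon_l(\beta)$ for each level $\beta\in(0,1)$.

**Randomized experiment in sub-group $l$.** Suppose $e$ is constant on the sub-group. We use the empirical distribution functions $\hat F_0,\hat F_1$ of the two arms. Let $G_0,G_1$ be the empirical distribution functions of independent uniform samples of sizes $n_{0l},n_{1l}$. For compact $C\subseteq[0,1]^2$, let $Q_\beta(C)$ be the $(1-\beta)$-quantile of
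$$S(C):=\sup_{(u,v)\in C}\big|\{G_0(u)-u\}-\{G_1(v)-v\}\big|.$$
The margin is
$$\varepsilon_l(\beta):=Q_\beta([0,1]^2).\tag{5}$$

**General case with known propensity scores.** Suppose $1/e_0\le M$ and $1/e_1\le M$ on the sub-group. Choose $\gamma\in(0,\beta)$ and set
$$\lambda:=\log(21/\gamma),\qquad m:=n_l-\sqrt{2n_l\lambda},\qquad\kappa:=M\sqrt{\lambda/m}.$$
Draw $N\sim\mathrm{Poisson}(m)$, independently for each sub-group, and keep the first $\min(N,n_l)$ units of the sub-group. With $R_{wi}:=1\{W_i=w\}/e_w(X_i)$ and sums over the kept units, define
$$\tilde F_w(y):=\frac1m\sum_iR_{wi}1\{Y_i\le y\}+\frac{\sum_iR_{wi}^21\{Y_i\le y\}}{\sum_iR_{wi}^2}\Big(1-\frac1m\sum_iR_{wi}\Big),\tag{6}$$
where $0/0=0$. The error of the first term at $y=\infty$ is observable. The second term removes that error in proportion to the squared weights, which measure where the variance accumulated.

Let $\hat\sigma_w^2$ be the average of $1/e_w(X_i)$ over all $n_l$ units, and put $\bar\sigma_w:=\hat\sigma_w+2\kappa$. The margin is
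$$\varepsilon_l(\beta):=\frac1{\sqrt m}\Big[q_{\beta-\gamma}(\bar\sigma_0,\bar\sigma_1)+\sqrt\lambda\sum_{w=0,1}\big(2.1\sqrt{\bar\sigma_w\kappa}+6\kappa\big)\Big].\tag{7}$$

The margin is taken to be infinite if an arm is empty in (5), or if $m<M^2\lambda$ in (7).

### 2.3 The main result

**Proposition 2.1 (Finite-sample inference on PIBT through bounds).** *Let Assumptions 1.2 and 1.3 hold, and let each sub-group fall under one of the two settings above. Conditionally on the sub-group labels, $\mathrm{pr}\{\mathcal E_l\le\varepsilon_l(\beta)\}\ge1-\beta$ for every $l$, $n$ and $\beta$. In addition:*

***Case 1.*** *For an independent test point $X_{n+1}$, with probability at least $1-\alpha$,*
$$\mathcal E_{\ell(X_{n+1})}\le\varepsilon_{\ell(X_{n+1})}(\alpha).$$

***Case 2.*** *If $\prod_l(1-\beta_l)=1-\alpha$, then with probability at least $1-\alpha$,*
$$\mathcal E_l\le\varepsilon_l(\beta_l)\quad(l=1,\dots,L).$$

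*The margin (5) is at most $\bar q_\beta(n_{0l}^{-1/2},n_{1l}^{-1/2})$, which is strictly smaller than (1) at level $\beta$. In both settings, taking $\gamma=\beta/(n_l+1)$ in (7),*
$$\sqrt{n_l}\,\varepsilon_l(\beta)\to q_\beta(\sigma_l)\quad\text{in probability.}$$

The next result shows that this limit cannot be lowered. We set $K(\infty;s)=1$, and $K(t;s)=0$ when $t$ is finite and $s_0$ or $s_1$ is infinite.

**Proposition 2.2 (The exact minimax confidence level).** *Fix any design satisfying Assumptions 1.2 and 1.3, with or without strict overlap. For all $t_1,\dots,t_L\in(0,\infty]$,*
$$\lim_{n\to\infty}\ \sup_{\hat\theta}\ \inf_P\ \mathrm{pr}_P\big\{\sqrt{np_l}\,\mathcal E_l\le t_l\text{ for all }l\big\}=\prod_{l=1}^LK(t_l;\sigma_l).$$
*The supremum is over all estimators of the bounds, including randomized estimators and estimators that know the design. The infimum is over all outcome laws.*

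**Remark 2.3.** Data-dependent margins are covered as well. Suppose an estimator and a margin $\hat\varepsilon$ have confidence $1-\alpha$ in sub-group $l$ under every $P$, and $\sup_P\mathrm{pr}_P(\sqrt{np_l}\,\hat\varepsilon>t)\to0$. Then Proposition 2.2 forces $t\ge q_\alpha(\sigma_l)$. Similarly, none of the limiting margins in Case 2 can be reduced without increasing another.

### 2.4 A power analysis with Proposition 2.1

Take $L=1$, a balanced experiment and 90% confidence. The closed form guarantees a margin $\varepsilon$ as soon as $z=\varepsilon\sqrt n$ satisfies
$$2e^{-z^2}+\sqrt{2\pi}\,ze^{-z^2/2}\{2\Phi(z)-1\}\le0.1.$$
For $\varepsilon=0.05$, a sample of $n=3440$ suffices, whereas (1) requires $n=5902$. The constant in (1) is $3.84$. By Lemma A.1, the optimal constant lies between $2.92$ and $2.94$.

Next let $e(X_i)$ be uniform on $[1/4,3/4]$, so that $M=4$ and $\sigma_w^2=2\log3$. The table gives 90% margins. We evaluate (7) at $\gamma=0.01$ and $\hat\sigma_w=\sigma_w$, with $\bar q$ in place of $q$.

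| $n$ | Margin (2) | Margin (3), summed over arms | Margin (7) | $q_{0.1}(\sigma)/\sqrt n$ |
|---|---|---|---|---|
| $10^4$ | 1.25 | 0.190 | 0.127 | 0.031 |
| $10^5$ | 0.431 | 0.0569 | 0.0227 | 0.0097 |
| $10^6$ | 0.147 | 0.0177 | 0.0050 | 0.0031 |
| $10^7$ | 0.049 | 0.0056 | 0.0013 | 0.0010 |

## 3 Application: a margin that adapts to the outcome distributions

Consider a randomized experiment with $L=1$, and drop the index $l$. Only pairs $(a,b)$ that nearly attain an extremum in (4) affect $\mathcal E$. To describe them, define
$$g_F(a,b):=\min\big\{\theta_F^L(b-a)-D_F(a,b),\ D_F(a,b)-\theta_F^U(b-a)+1\big\}\ge0.$$
For $\eta>0$, let $C_\eta(F)$ be the closure of
$$\big\{(u,v)\in[0,1]^2:\ |u-F_0(a)|+|v-F_1(b)|\le\eta\ \text{ and }\ g_F(a,b)\le2\eta\ \text{ for some }a,b\big\}.$$
Choose $\gamma\in(0,\alpha)$, and let $d$ be the margin (1) at level $\gamma$. The adaptive margin is
$$\hat\varepsilon:=Q_{\alpha-\gamma}\{C_{3d}(\hat F)\}.$$

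Put $C(F):=\bigcap_{\eta>0}C_\eta(F)$, and let $q_\alpha^F$ be the $(1-\alpha)$-quantile of
$$T_F:=\sup_{(u,v)\in C(F)}|\sigma_0B_0(u)-\sigma_1B_1(v)|.$$
Write $\|H-F\|:=\sum_w\sup_y|H_w(y)-F_w(y)|$. Let $\mathcal P(F,\rho)$ be the set of outcome laws whose pair of marginals $H$ satisfies $\|H-F\|\le\rho$.

**Proposition 3.1 (A locally optimal margin).** *Let Assumptions 1.2 and 1.3 hold with constant $e$.*

*(a) For every $n$ and $P$, the plug-in estimator satisfies $\mathrm{pr}_P(\mathcal E\le\hat\varepsilon)\ge1-\alpha$. Moreover, $\hat\varepsilon$ never exceeds (5) at level $\alpha-\gamma$.*

*(b) Take $\gamma=\alpha/(n+1)$. For every pair of distribution functions $F$ and every $t>q_\alpha^F$, there is $\rho>0$ such that*
$$\sup_{P\in\mathcal P(F,\rho)}\mathrm{pr}_P(\sqrt n\,\hat\varepsilon>t)\to0.$$

*(c) Let $F_0,F_1$ be continuous and strictly increasing on $\mathbb R$. For every $t<q_\alpha^F$ and every $\rho>0$,*
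$$\limsup_{n\to\infty}\ \sup_{\hat\theta}\ \inf_{P\in\mathcal P(F,\rho)}\mathrm{pr}_P(\sqrt n\,\mathcal E\le t)<1-\alpha.$$

For example, if the outcomes are normal with equal variances, then $C(F)$ consists of the two diagonals of the square. In a balanced experiment, the process on each diagonal is twice a Brownian bridge. Hence $\mathrm{pr}(T_F>t)\le4e^{-t^2/2}$ and $q_{0.1}^F\le2.72$. For binary outcomes with success probabilities $\pi_0,\pi_1$, the constant $q_\alpha^F$ is $O\{(\pi_0+\pi_1)^{1/2}\}$, so the gain is much larger for rare outcomes.

## 4 Discussion

Our confidence statements hold at every sample size, while the optimality statements are asymptotic. For fixed $\gamma$, the second term in (7) is of order $n^{-3/4}$. The table shows that it is substantial in moderate samples, and we do not claim that it is optimal. The estimator (6) also depends on an auxiliary Poisson draw.

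Optimality refers to the two-sided error $\mathcal E_l$, the criterion of Ruiz and Padilla (2022). A band required only to cover PIBT needs one-sided control of each bound and may be narrower. We leave open the extension of Proposition 3.1 to non-constant propensity scores.

## References

Austern, M. and Mackey, L. (2022). Efficient concentration with Gaussian approximation. arXiv:2208.09922.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.*, 89:1012–1016.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.*, 87:376–382.

Du, J. and Li, X. (2026). Sharp design-based inference for quantiles of individual treatment effects. arXiv:2611.00607.

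Fan, Y. and Park, S. S. (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory*, 26:931–951.

Fang, Z. (2014). Optimal plug-in estimators of directionally differentiable functionals. Working paper, UC San Diego.

Fava, B. (2024). Predicting the distribution of treatment effects: a covariate-adjustment approach. arXiv:2407.14635.

Firpo, S., Galvao, A. F., and Parker, T. (2023). Uniform inference for value functions. *J. Econometrics*, 235:1680–1699.

Gazin, U. (2024). Asymptotics for conformal inference. Preprint.

Hesterberg, T. (1995). Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 37:185–194.

Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica*, 80:1769–1790.

Huang, A., Leqi, L., Lipton, Z. C., and Azizzadenesheli, K. (2021). Off-policy risk assessment in contextual bandits. arXiv:2104.08977.

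Imai, S. and Okamoto, Y. (2026). Uniform confidence bands for infinite-dimensional partially identified parameters. arXiv:2606.21224.

Linton, O., Song, K., and Whang, Y.-J. (2010). An improved bootstrap test of stochastic dominance. *J. Econometrics*, 154:186–202.

Makarov, G. D. (1982). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory Probab. Appl.*, 26:803–806.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18:1269–1283.

Pitt, L. D. (1982). Positively correlated normal variables are associated. *Ann. Probab.*, 10:496–499.

Pournaderi, M. (2026). Weighted conformal prediction under covariate shift: process limits, estimated weights and efficiency. arXiv:2611.20052.

Reeve, H. W. J. (2024). A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2403.16651.

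Ruiz, G. and Padilla, O. H. M. (2022). High confidence inference on the probability an individual benefits from treatment using experimental or observational data. arXiv:2205.09094.

Skorokhod, A. V. (1965). *Studies in the Theory of Random Processes*. Addison-Wesley.

Song, K. (2014). Local asymptotic minimax estimation of nonregular parameters with translation-scale equivariant maps. arXiv:1403.2022.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

## Appendix A: Proofs of the main theoretical results

### A.1 Overview

We use four known results.

**(R1)** If $G$ is the empirical distribution function of $k$ independent uniform variables, then $\mathrm{pr}[\sup_u\{G(u)-u\}>t]\le e^{-2kt^2}$ for all $t\ge0$. The same holds for $u-G(u)$. See Massart (1990), and Reeve (2024) for the full range of $t$.

**(R2)** Let $\xi_j$ be independent, with $\log\mathbb Ee^{\vartheta\xi_j}\le\nu_j\vartheta^2/\{2(1-c\vartheta)\}$ for $0<\vartheta<1/c$, and let $\sum_j\nu_j\le\nu$. Then
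$$\mathrm{pr}\Big(\max_j\sum_{i\le j}\xi_i>\sqrt{2\nu\lambda}+c\lambda\Big)\le e^{-\lambda}.$$
The hypothesis holds with $\nu_j=\mathrm{var}(\xi_j)$ if $\xi_j$ is centered and $|\xi_j|\le3c$. It holds with $c=0$ and $\nu_j=\mathbb E\zeta_j^2$ if $\xi_j=\mathbb E\zeta_j-\zeta_j$ and $\zeta_j\ge0$. This is Bernstein's inequality (Boucheron et al., 2013, Chapter 2) combined with the maximal inequality for nonnegative supermartingales.

**(R3)** For a Gaussian vector with nonnegative covariances, any two increasing events are nonnegatively correlated (Pitt, 1982).

**(R4)** Suppose that, for all $h\in\mathbb R^k$,
$$\log(dP_{n,h}/dP_{n,0})=h^{\top}\Delta_n-h^{\top}\Sigma h/2+o_p(1),\qquad\Delta_n\rightsquigarrow N(0,\Sigma)$$
under $P_{n,0}$, and that $\sqrt n\{\psi_n(h)-\psi_n(0)\}\to\Sigma h$. Then for any estimators $\hat\psi_n$ and any closed, convex, symmetric set $\mathcal C$,
$$\limsup_n\inf_hP_{n,h}\big[\sqrt n\{\hat\psi_n-\psi_n(h)\}\in\mathcal C\big]\le\mathrm{pr}\{N(0,\Sigma)\in\mathcal C\}.$$
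Up to an arbitrarily small error, the infimum may be restricted to a fixed finite set of $h$ (van der Vaart and Wellner, 1996, Theorem 3.11.5). Randomized estimators are covered by adjoining an independent uniform variable to the data.

We also use the following consequence of (4), on which Ruiz and Padilla (2022) rely as well:
$$\sup_\delta\big\{|\theta_H^L(\delta)-\theta_F^L(\delta)|\vee|\theta_H^U(\delta)-\theta_F^U(\delta)|\big\}\le\sup_{a,b}|D_H-D_F|\le\|H-F\|.\tag{8}$$

### A.2 Some key lemmas

**Lemma A.1 (The law of $T$).** *For $s_0,s_1\in(0,\infty)$, the variable $T(s)$ is homogeneous in $s$ and nondecreasing in each $s_w$. The function $K(\cdot;s)$ is continuous and strictly increasing on $[0,\infty)$, and*
$$2\Psi-\Psi^2\le1-K\le2\Psi.$$

*Proof.* Put $B_w^\pm:=\sup_u\{\pm B_w(u)\}\ge0$. Then
$$T(s)=\max\big(s_0B_0^++s_1B_1^-,\ s_0B_0^-+s_1B_1^+\big),\tag{9}$$
which gives the first claim. Since $\mathrm{pr}(2B_w^\pm>x)=e^{-x^2/2}$, each sum in (9) has a density and exceeds $t$ with probability
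$$e^{-z^2/(2c_0^2)}+\int_0^{z/c_0}x\exp\Big\{-\frac{x^2}2-\frac{(z-c_0x)^2}{2c_1^2}\Big\}dx.$$
The substitution $x=c_0z+c_1y$ turns the exponent into $-(z^2+y^2)/2$, and the expression evaluates to $\Psi(t;s)$. Thus $K$ is continuous and $1-K\le2\Psi$.

One sum in (9) is increasing in $(B_0,-B_1)$ and the other is decreasing. Applying (R3) on finite grids and passing to the limit, both exceed $t$ with probability at most $\Psi^2$. This gives the lower bound.

Finally, the bridges have full support among continuous functions vanishing at $0$ and $1$. Any nonzero continuous seminorm of $(B_0,B_1)$ therefore has support $[0,\infty)$. In particular, $K$ is strictly increasing. ∎

It follows that $q_\beta(s)$ is continuous in $(\beta,s)$ and nondecreasing in each $s_w$.

**Lemma A.2 (The estimator (6) is dominated by two bridges).** *Fix a sub-group on which $1/e_w\le M$, and write $\sigma_w=\sigma_{wl}$. Let $m,\lambda>0$ satisfy $\kappa=M\sqrt{\lambda/m}\le1$. Compute (6) from $N\sim\mathrm{Poisson}(m)$ independent units of the sub-group. Then for every $t\ge0$,*
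$$\mathrm{pr}\Big\{\sqrt m\sup_{a,b}|D_{\tilde F}-D_F|>t+\sqrt\lambda\sum_w\big(2.1\sqrt{\sigma_w\kappa}+6\kappa\big)\Big\}\le1-K(t;\sigma_0+\kappa,\sigma_1+\kappa)+18e^{-\lambda}.$$

*Proof.* The units in the two arms form independent Poisson processes. In Steps 1–4 we treat one arm and drop the index $w$ from $F_w$, $\tilde F_w$, $R_{wi}$ and $\sigma_w$. Put
$$V:=m\sigma^2,\qquad k:=\kappa/\sigma=M\sqrt{\lambda/V}\le1,\qquad\eta:=1.02k.$$

*Step 1: embedding.* Using independent randomization at atoms, write $Y_i(w)=F^{-1}(U_i)$ with $U_i$ uniform. Ignorability gives $\mathrm{pr}(W_i=w\mid X_i,U_i)=e_w(X_i)$. Define
$$Z(u):=\sum_iR_i1\{U_i\le u\}-mu,\qquad c(u):=\frac{\sum_iR_i^21\{U_i\le u\}}{\sum_iR_i^2}.$$
Then $m\{\tilde F(y)-F(y)\}=Z(u)-c(u)Z(1)$ at $u=F(y)$.

Divide $(0,1]$ into $J>m$ equal cells, and set $\mu:=m/J$. Let $\Pi_j$ be the law of $1/e_w(X_i)$ given that $U_i$ lies in cell $j$. The weights of the arm's units in cell $j$ form a Poisson process on $[1,M]$ with intensity $\mu r^{-1}\Pi_j(dr)$. These processes are independent across cells.

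Take a Brownian motion $\mathbb B$ and, independently, independent variables $r_j\sim\Pi_j$. Set $\tau_0=0$. Let $\tau_j$ be the first time after $\tau_{j-1}$ at which $\mathbb B-\mathbb B(\tau_{j-1})$ leaves $(-\mu,r_j-\mu)$, and put
$$z_j:=\mathbb B(\tau_j)-\mathbb B(\tau_{j-1})+\mu.$$
Given $r_j$, the variable $z_j$ equals $r_j$ with probability $\mu/r_j$ and is zero otherwise. The pairs $(z_j,\tau_j-\tau_{j-1})$ are independent.

Poisson and Bernoulli variables with the same mean, at most $\mu$, are within $\mu^2$ in total variation. We can therefore couple the data with this construction so that the following holds outside an event of probability $J\mu^2=m^2/J$: cell $j$ is empty if $z_j=0$, and otherwise holds exactly one unit, of weight $z_j$.

Put $A_j:=\sum_{i\le j}z_i^2$ and $c_j:=A_j/A_J$. When the coupling succeeds, every value of $m(\tilde F-F)$ is within $\mu$ of one of the numbers
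$$\mathbb B(\tau_j)-c_j\mathbb B(\tau_J),\qquad j=0,\dots,J.\tag{10}$$
Finally, put $V_j:=\mu\sum_{i\le j}\mathbb Er_i$, so that $V_J=V$.

*Step 2: the stopping times.* Let $\tau$ be the exit time of Brownian motion from $(-\mu,r-\mu)$. The standard exit-time formulas give
$$\mathbb E\tau=\mu(r-\mu),\qquad\mathbb E\tau^2=\tfrac13\mu(r-\mu)\{r^2+\mu(r-\mu)\}\le\tfrac13\mu r^3,$$
and, for $0<\omega r<\pi$,
$$\mathbb Ee^{\omega^2\tau/2}=\frac{\cos\{\omega(r/2-\mu)\}}{\cos(\omega r/2)}\le1+\omega\mu\tan(\omega r/2).$$
The partial fraction expansion of the tangent gives $\tan y\le y+y^3/\{3(1-4y^2/\pi^2)\}$ on $[0,\pi/2)$. Taking $\vartheta=\omega^2/2<\pi^2/(2M^2)$, we obtain
$$\log\mathbb Ee^{\vartheta(\tau_j-\tau_{j-1})}\le\vartheta\mu\mathbb Er_j+\frac{\vartheta^2M^2\mu\mathbb Er_j}{6(1-2M^2\vartheta/\pi^2)}.$$

Apply (R2) to both tails with $\nu=M^2V/3$, and note that $0\le V_j-\mathbb E\tau_j\le m^2/J$. Outside an event of probability $2e^{-\lambda}$, for all $j$,
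$$-\sqrt{2/3}\,kV-m^2/J\le\tau_j-V_j\le\big(\sqrt{2/3}\,k+2k^2/\pi^2\big)V.$$
Since $\sqrt{2/3}+2/\pi^2<1.02$, for large $J$ this implies
$$\max_j|\tau_j-V_j|\le\eta V.\tag{11}$$

*Step 3: the coefficients.* We have $\mathbb EA_j=V_j$, $0\le z_j^2\le M^2$ and $\sum_j\mathbb Ez_j^4\le M^2V$. Apply (R2) with both signs, summing from both ends. Outside an event of probability $4e^{-\lambda}$, for all $j$,
$$|A_j-V_j|\vee|(A_J-A_j)-(V-V_j)|\le(\sqrt2\,k+k^2/3)V\le1.75kV.$$
Because $(1-c_j)A_j=c_j(A_J-A_j)$, which also holds when $A_J=0$,
$$c_jV-V_j=(1-c_j)(A_j-V_j)-c_j\{(A_J-A_j)-(V-V_j)\}.$$
Hence
$$\max_j|c_j-V_j/V|\le1.75k.\tag{12}$$

*Step 4: the bridge.* Put $V^+:=(1+\eta)V$. The process
$$B(u):=\{\mathbb B(uV^+)-u\mathbb B(V^+)\}/\sqrt{V^+}$$
is a standard Brownian bridge. On (11) we have $\tau_j\le V^+$, and (10) equals
$$\sqrt{V^+}\,B(\tau_j/V^+)+(\tau_j/V^+-c_j)\mathbb B(V^+)+c_j\{\mathbb B(V^+)-\mathbb B(\tau_J)\}.\tag{13}$$
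By (11) and (12),
$$|\tau_j/V^+-c_j|\le\frac{2\eta}{1+\eta}+1.75k,\qquad 0\le V^+-\tau_J\le2\eta V.$$
The Gaussian tail bound and the reflection principle show that, outside an event of probability $3e^{-\lambda}$,
$$|\mathbb B(V^+)|\le\sqrt{2\lambda V^+},\qquad\sup_{(V^+-2\eta V)\vee0\le x\le V^+}|\mathbb B(V^+)-\mathbb B(x)|\le2\sqrt{\eta V\lambda}.$$
Let $y:=\sqrt{1+\eta}\in[1,1.43]$, and note that $2.04/y+1.75y\le4$ on this interval. The last two terms of (13) are then bounded in absolute value by
$$\sqrt{V\lambda}\,\big\{\sqrt2\,k(2.04/y+1.75y)+2\sqrt{1.02k}\big\}\le\sqrt{m\lambda}\,\big(6\kappa+2.1\sqrt{\sigma\kappa}\big).$$
Also, $\sqrt{V^+/m}=\sigma\sqrt{1+\eta}\le\sigma+\kappa$.

*Step 5: the two arms.* Carry out the construction independently in the two arms, which gives independent bridges. By the monotonicity in Lemma A.1, outside an event of probability $18e^{-\lambda}+2m^2/J$,
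$$\sqrt m\sup_{a,b}|D_{\tilde F}-D_F|\le T(\sigma_0+\kappa,\sigma_1+\kappa)+\sqrt\lambda\sum_w\big(2.1\sqrt{\sigma_w\kappa}+6\kappa\big)+2\sqrt m/J.$$
The law of the left side does not depend on $J$. Letting $J\to\infty$ proves the lemma. ∎

We now turn to the lower bound. Call a pair of distribution functions $F$ *regular* if each $F_w$ is continuous, and strictly increasing on $\{0<F_w<1\}$. For a regular pair and $(u,v)\in(0,1)^2$, put
$$\delta(u,v):=F_1^{-1}(v)-F_0^{-1}(u).$$
Call $(u,v)$ a *lower contact point* if $u-v=\theta_F^L\{\delta(u,v)\}$, and an *upper contact point* if $u-v=\theta_F^U\{\delta(u,v)\}-1$. Let $C^\circ(F)$ be the set of contact points of either kind.

Many contact points can share a threshold, and the bound at that threshold then reveals only an extremum over them. The next lemma perturbs $F$ so that each of finitely many contact points can be read off separately.

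**Lemma A.3 (Separating contact points).** *Let $F$ be regular, and let $(u_j,v_j)$, $j=1,\dots,k$, be contact points, each labelled with one of its kinds. For every small $\rho>0$ there are a pair of distribution functions $F^*$, points $(a_j,b_j)$ and a number $\zeta>0$ with the following properties.*

*(i) $\|F^*-F\|\le3\rho$, $|F_0^*(a_j)-u_j|\le2\rho$ and $|F_1^*(b_j)-v_j|\le2\rho$.*

*(ii) If $H$ is a pair of distribution functions with $H_w\ll F_w^*$ and $\|H-F^*\|\le\zeta$, then*
$$D_H(a_j,b_j)=\begin{cases}\theta_H^L(b_j-a_j)&\text{for a lower point,}\\ \theta_H^U(b_j-a_j)-1&\text{for an upper point.}\end{cases}$$

*Proof.* Let $\mathcal U=\{u_j\}$ and $\mathcal V=\{v_j\}$. Take $\rho$ so small that the intervals $[u-2\rho,u+2\rho]$, $u\in\mathcal U$, are disjoint subsets of $(0,1)$, and likewise for $\mathcal V$.

Choose $\xi_u,\xi'_v\in(0,\rho/4)$ such that the sums $\xi_u+\xi'_v$ are distinct over $\mathcal U\times\mathcal V$. We shrink these numbers by a common factor whenever needed. Define
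$$a(u):=F_0^{-1}(u)+\xi_u,\qquad b(v):=F_1^{-1}(v)-\xi'_v,$$
$$p(u,v):=u-v+\xi_u+\xi'_v,\qquad\Delta(u,v):=b(v)-a(u)=\delta(u,v)-\xi_u-\xi'_v.$$
By continuity we may assume that $F_0\{a(u)\}\le u+\rho/4$ and $F_1\{b(v)\}\ge v-\rho/4$.

*The construction.* Obtain $F_0^*$ from $F_0$ by moving the mass between the quantile levels $u+\xi_u\pm\rho$ to the point $a(u)$, for each $u\in\mathcal U$. Then $F_0^*$ equals $u+\xi_u-\rho$ on an open interval $I_u^-$ ending at $a(u)$. It equals $u+\xi_u+\rho$ on an interval $I_u^+$ that starts at and includes $a(u)$. Elsewhere it equals $F_0$.

In the same way, obtain $F_1^*$ by moving the mass between the levels $v-\xi'_v\pm\rho$ to $b(v)$. This gives intervals $J_v^\pm$ on which $F_1^*=v-\xi'_v\pm\rho$.

Each $|F_w^*-F_w|$ is at most $5\rho/4$. The difference $F_w^*-F_w$ is positive only on the "$+$" intervals and negative only on the "$-$" intervals. Therefore
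$$D_{F^*}=p(u,v)+2\rho\ \text{ on }I_u^+\times J_v^-,\qquad D_{F^*}\le D_F+5\rho/4\ \text{ off all these rectangles},\tag{14}$$
$$D_{F^*}=p(u,v)-2\rho\ \text{ on }I_u^-\times J_v^+,\qquad D_{F^*}\ge D_F-5\rho/4\ \text{ off all these rectangles}.\tag{15}$$

*Lower points.* Let $(u,v)=(u_j,v_j)$ be a lower point. We claim that, for every other $(u',v')\in\mathcal U\times\mathcal V$,
$$\Delta(u',v')\ge\Delta(u,v)\ \Longrightarrow\ p(u',v')<p(u,v).\tag{16}$$
For small $\xi,\xi'$, the premise implies $\delta(u',v')\ge\delta(u,v)$. Then
$$u-v=\theta_F^L\{\delta(u,v)\}\ge u'-F_1\{F_0^{-1}(u')+\delta(u,v)\}\ge u'-v',$$
and the last inequality is strict unless $\delta(u',v')=\delta(u,v)$. If $u-v>u'-v'$, the conclusion of (16) holds for small $\xi,\xi'$. Otherwise the two thresholds coincide, and the premise reads $\xi_{u'}+\xi'_{v'}\le\xi_u+\xi'_v$. These sums are distinct, so (16) holds in this case too.

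Choose $\delta$ slightly below $\Delta(u,v)$ so that three conditions hold:

- the line $b-a=\delta$ meets $I_u^+\times J_v^-$;
- no value of $\Delta$ lies in $[\delta,\Delta(u,v))$;
- $\theta_F^L(\delta)\le u-v+\rho/4$.

The third is possible for small $\xi,\xi'$, because uniform continuity of $F_1$ makes $\theta_F^L$ continuous.

The line meets $I_{u'}^+\times J_{v'}^-$ only if $\Delta(u',v')>\delta$, and hence only if $\Delta(u',v')\ge\Delta(u,v)$. Off the rectangles, (14) gives $D_{F^*}\le u-v+3\rho/2$ on the line. Together with (16), this shows that $D_{F^*}$ is maximized along the line on $I_u^+\times J_v^-$, with a positive gap to the rest of the line.

Let $(a_j,b_j)$ be a point of the line in that rectangle. If $H_w\ll F_w^*$, then $D_H$ is constant on the rectangle. If in addition $\|H-F^*\|$ is less than half the gap, the maximum of $D_H$ along the line is still attained there. This is (ii).

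*Upper points.* Reversing the inequalities in the proof of (16) shows that $\Delta(u',v')\le\Delta(u,v)$ implies $p(u',v')>p(u,v)$. Choose $\delta$ slightly above $\Delta(u,v)$, with $\theta_F^U(\delta)-1\ge u-v-\rho/4$. The line then meets $I_u^-\times J_v^+$, and it meets $I_{u'}^-\times J_{v'}^+$ only if $\Delta(u',v')\le\Delta(u,v)$. Off the rectangles, (15) gives
$$D_{F^*}\ge u-v-3\rho/2>p(u,v)-2\rho.$$
So the minimum along the line is attained on $I_u^-\times J_v^+$ with a positive gap, and (ii) follows as before.

Take $\zeta$ smaller than half of each of the $k$ gaps. Property (i) holds by construction. ∎

**Lemma A.4 (A lower bound for all estimators).** *Fix a design, a regular pair $F$, and numbers $\rho_0>0$ and $M<\infty$. Put*
$$\mathcal A_M:=\{x:e_0(x)\wedge e_1(x)\ge1/M\},\qquad s_{wl}^2:=\mathbb E\big[1\{X_i\in\mathcal A_M\}/e_w(X_i)\mid\ell(X_i)=l\big].$$
*Let $\mathcal P$ consist of the outcome laws whose marginals are within $\rho_0$ of $F$ in every sub-group. Then*
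$$\limsup_n\sup_{\hat\theta}\inf_{P\in\mathcal P}\mathrm{pr}_P\big\{\sqrt{np_l}\,\mathcal E_l\le t_l\text{ for all }l\big\}\le\prod_l\mathrm{pr}\Big\{\sup_{C^\circ(F)}|s_{0l}B_0(u)-s_{1l}B_1(v)|\le t_l\Big\}.$$

*Proof.* Apply Lemma A.3 to $k$ contact points, with $3\rho<\rho_0$. Define $\phi_0,\phi_1:\mathbb R\to\mathbb R^k$ by
$$\phi_{0j}(y):=1\{y\le a_j\}-F_0^*(a_j),\qquad\phi_{1j}(y):=F_1^*(b_j)-1\{y\le b_j\}.$$
For $h=(h_1,\dots,h_L)\in\mathbb R^{kL}$, let the potential outcomes be independent given $X_i=x$. When $\ell(x)=l$, give $Y_i(w)$ the density
$$1+\frac{1\{x\in\mathcal A_M\}\,h_l^{\top}\phi_w(y)}{\sqrt{np_l}\,e_w(x)}$$
with respect to $F_w^*$. This is a probability density for large $n$.

The score for $h_l$ is
$$p_l^{-1/2}\,1\{X_i\in\mathcal A_M,\ \ell(X_i)=l\}\,\phi_{W_i}(Y_i)/e_{W_i}(X_i).$$
It is bounded and centered, so a Taylor expansion gives the likelihood condition of (R4). The matrix $\Sigma$ is block diagonal, with blocks
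$$\Sigma_l=\sum_ws_{wl}^2\,\mathrm{cov}_{F_w^*}(\phi_w).$$

In sub-group $l$, the marginal $H_w$ has density $1+(np_l)^{-1/2}s_{wl}^2h_l^{\top}\phi_w$ with respect to $F_w^*$. Consequently,
$$\sqrt{np_l}\,\{D_H(a_j,b_j)-D_{F^*}(a_j,b_j)\}=(\Sigma_lh_l)_j.$$
For fixed $h$ and large $n$, this outcome law belongs to $\mathcal P$ and Lemma A.3(ii) applies. Any estimator of the bounds thus estimates each $D_H(a_j,b_j)$ with error at most $\mathcal E_l$.

By (R4), the left side of the claim is at most $\prod_l\mathrm{pr}\{\|N(0,\Sigma_l)\|_\infty\le t_l\}$. As $\rho\to0$, the matrix $\Sigma_l$ converges to the covariance matrix of $\{s_{0l}B_0(u_j)-s_{1l}B_1(v_j)\}_{j\le k}$. The events involved are closed, so the bound passes to this limit. Finally, let the finite set of contact points increase to a dense subset of $C^\circ(F)$. ∎

### A.3 The proof of Proposition 2.1

Condition on the sub-group labels.

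*Randomized experiment.* Condition also on the treatments. The two arms are independent samples from $F_0$ and $F_1$, so we may write $\hat F_w=G_w\circ F_w$. By (8), $\mathcal E_l\le S([0,1]^2)$, which proves validity.

The variable $S([0,1]^2)$ has the form (9) with $s_w=n_{wl}^{-1/2}$, where each $s_wB_w^\pm$ is replaced by a one-sided deviation of $G_w$. By (R1), that deviation is stochastically smaller than $s_wB_w^\pm$. Independence of the arms gives
$$\mathrm{pr}\{S([0,1]^2)>t\}\le2\Psi(t;s),$$
so (5) is at most $\bar q_\beta(s)$.

Put $x=\{\log(4/\beta)/2\}^{1/2}$, so that (1) equals $x(s_0+s_1)$. Then
$$\Psi\{x(s_0+s_1);s\}\le\mathrm{pr}(B_0^+\vee B_1^->x)=1-(1-\beta/4)^2<\beta/2.$$
Hence $\bar q_\beta(s)$ is strictly smaller than (1). The limit of (5) follows from Donsker's theorem and Lemma A.1, since $n_l/n_{wl}\to\sigma_{wl}^2$.

*General case.* Extend the sub-group's sample to an infinite independent sequence. The Poisson Chernoff bound gives
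$$\mathrm{pr}(N>n_l)\le\exp\{-(n_l-m)^2/(2n_l)\}=e^{-\lambda}.$$
Outside this event, (6) is the estimator of Lemma A.2.

Next, $\mathbb E\{e_w(X_i)^{-2}\mid\ell(X_i)=l\}\le M\sigma_{wl}^2$, and necessarily $M\ge2$. By (R2), outside an event of probability $e^{-\lambda}$ for each arm,
$$\hat\sigma_w^2\ge\sigma_{wl}^2-\sigma_{wl}\sqrt{2M\lambda/n_l}\ge\sigma_{wl}(\sigma_{wl}-\kappa)\ge(\sigma_{wl}-\kappa)^2.$$
Then $\bar\sigma_w\ge\sigma_{wl}+\kappa$.

Apply Lemma A.2 with $t=q_{\beta-\gamma}(\sigma_{0l}+\kappa,\sigma_{1l}+\kappa)$. By (8) and the monotonicity of (7) in $\bar\sigma_w$,
$$\mathrm{pr}\{\mathcal E_l>\varepsilon_l(\beta)\}\le\beta-\gamma+(18+1+2)e^{-\lambda}=\beta.$$
With $\gamma=\beta/(n_l+1)$, we have $m/n_l\to1$, $\lambda\kappa\to0$ and $\bar\sigma_w\to\sigma_{wl}$ in probability. This gives the limit of (7).

*The two cases.* Case 1 follows by averaging over $\ell(X_{n+1})$. Case 2 follows because the sub-groups are independent given the labels. ∎

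### A.4 The proof of Proposition 2.2

*No estimator does better.* Let $F_0$ and $F_1$ be uniform on $[0,1]$. For $|\delta|<1$, we have $\theta_F^L(\delta)=\max(-\delta,0)$ and $\theta_F^U(\delta)-1=\min(-\delta,0)$. Also $\delta(u,v)=v-u$, so $C^\circ(F)=(0,1)^2$.

Lemma A.4 bounds the limit superior by $\prod_lK(t_l;s_{0l},s_{1l})$. As $M\to\infty$, we have $s_{wl}\uparrow\sigma_{wl}$. By (9), the product decreases to $\prod_lK(t_l;\sigma_l)$, also when some $\sigma_{wl}$ is infinite.

*The value is attained.* We may ignore sub-groups with $t_l=\infty$. We may also assume that the remaining $\sigma_{wl}$ are finite, since otherwise the product is zero. Choose fixed $\beta_l\in(0,1)$ and $\gamma>0$ with $1-\beta_l+\gamma<K(t_l;\sigma_l)$. Then $q_{\beta_l-\gamma}(\sigma_l)<t_l$.

For a small constant $c>0$, put $M=c\sqrt n$. Apply (6) and (7), at level $\beta_l$, to the part of sub-group $l$ that lies in $\mathcal A_M$. The discarded part has conditional probability at most
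$$M^{-1}\sum_w\mathbb E\big[e_w(X_i)^{-1}1\{e_w(X_i)^{-1}>M\}\mid\ell(X_i)=l\big]=o(n^{-1/2}).$$
By (8), discarding it changes the bounds by at most twice this amount, whatever $P$ is.

In probability, $m/(np_l)\to1$, $\kappa\to c\sqrt{\lambda/p_l}$ and $\hat\sigma_w\le\sigma_{wl}+o_p(1)$. For sufficiently small $c$, the margin (7) plus the discarding error is therefore below $t_l/\sqrt{np_l}$ with probability tending to one. This event involves only the covariates, so the convergence is uniform in $P$.

By Case 2 of Proposition 2.1, applied to the retained parts, the limit inferior is at least $\prod_l(1-\beta_l)$. Letting $1-\beta_l\uparrow K(t_l;\sigma_l)$ completes the proof. ∎

### A.5 The proof of Proposition 3.1

If $\|H-F\|\le x$, then $|g_H-g_F|\le2x$ by (8). Therefore
$$C_\eta(F)\subseteq C_{\eta+x}(H).\tag{17}$$
Condition on the treatments. Let $\Omega$ be the event that $\hat F$ is within $d$ of the true marginals. By (R1), $\mathrm{pr}(\Omega)\ge1-\gamma$.

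*(a)* Let $F$ be the true marginals, write $\hat F_w=G_w\circ F_w$, and work on $\Omega$. A point of the line $b-a=\delta$ with $D_F<\theta_F^L(\delta)-4d$ has $D_{\hat F}<\theta_F^L(\delta)-3d$, whereas $\hat\theta^L(\delta)\ge\theta_F^L(\delta)-d$. Such points affect neither the true nor the estimated supremum. The same argument applies to the infima.

Only points with $g_F\le4d$ remain, so $\mathcal E\le S\{C_{2d}(F)\}$. By (17), $C_{2d}(F)\subseteq C_{3d}(\hat F)$, and so $\hat\varepsilon\ge Q_{\alpha-\gamma}\{C_{2d}(F)\}$. The set $C_{2d}(F)$ is fixed given the treatments. Hence
$$\mathrm{pr}(\mathcal E>\hat\varepsilon)\le\gamma+(\alpha-\gamma)=\alpha.$$
The comparison with (5) holds because $Q_\beta(C)$ is nondecreasing in $C$.

*(b)* By the support argument in Lemma A.1, $T_F$ is either zero or has support $[0,\infty)$. Thus $\mathrm{pr}(T_F\ge t)<\alpha$. The compact sets $C_\eta(F)$ decrease to $C(F)$ and the bridges are continuous. So there is $\rho>0$ with
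$$\mathrm{pr}\Big\{\sup_{C_{2\rho}(F)}|\sigma_0B_0(u)-\sigma_1B_1(v)|\ge t\Big\}<\alpha.$$
Donsker's theorem then gives $\sqrt n\,Q_{\alpha-\gamma}\{C_{2\rho}(F)\}\le t$ with probability tending to one. Likewise, $4d\le\rho$ with probability tending to one. Both events involve only the arm sizes.

For any $P\in\mathcal P(F,\rho)$, we have $\|\hat F-F\|\le d+\rho$ on $\Omega$. When $4d\le\rho$, (17) then gives $C_{3d}(\hat F)\subseteq C_{2\rho}(F)$. Since $\gamma\to0$, the claim follows.

*(c)* We first show that every $(u,v)\in C(F)$ is a contact point or a corner of the square. Choose $(a_k,b_k)$ with $g_F(a_k,b_k)\to0$ and $\{F_0(a_k),F_1(b_k)\}\to(u,v)$.

If $(u,v)\in(0,1)^2$, then $(a_k,b_k)$ converges. Continuity of $g_F$ shows that $(u,v)$ is a contact point.

Suppose instead that exactly one coordinate lies in $\{0,1\}$. Then $b_k-a_k\to\pm\infty$. The pair $(\theta_F^L,\theta_F^U-1)$ tends to $(0,-1)$ at $+\infty$ and to $(1,0)$ at $-\infty$. So $g_F(a_k,b_k)\to0$ forces $u-v$ to be an integer, which is a contradiction.

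Conversely, $C^\circ(F)\subseteq C(F)$. The bridges vanish at the corners, so $T_F$ equals the supremum over $C^\circ(F)$. Apply Lemma A.4 with $L=1$, $\rho_0=\rho$ and $M=1/(e_0\wedge e_1)$. It bounds the limit superior by $\mathrm{pr}(T_F\le t)$, which is less than $1-\alpha$ because $t<q_\alpha^F$. ∎
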